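# Lost in Rounding: The Precision Threshold for Planarity from Spectral Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral tokens are used to expose the global structure of a graph to a transformer. Bechler-Speicher et al. (2026) showed that random-walk tokens cannot determine planarity, and noted that lossless tokens can if the model is large enough. We determine when a shallow model suffices. The answer depends on the number $p$ of bits to which the eigenvectors and eigenvalues are given. On $n$-node graphs, a polynomial-size transformer decides planarity from spectral tokens in depth $O(\log(2+n/p))$, which is constant for $p=\Omega(n)$. We prove that nearly linear precision is also necessary. For every $\varepsilon>0$, planarity remains hard for logarithmic space when the full eigendecomposition is given to $n^{1-\varepsilon}$ bits, even together with adjacency and random-walk tokens. Hence, unless $\mathsf L\subseteq\mathsf{TC}^0$, the precision threshold for constant depth is $n^{1-o(1)}$ bits, although $O(\log n)$ bits already reveal every edge and every connected component. The lower bound comes from a family of graphs that encode a permutation and are planar exactly when it is a single cycle, while each rounded token depends on only one value of the permutation or its inverse.

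## 1 Introduction

A transformer sees a graph only through its tokens, and computation spent on producing them can save depth later. Bechler-Speicher et al. (2026) studied this effect for adjacency, random-walk and spectral tokenizations. In their account, adjacency tokens make global tasks deep, random-walk tokens lose information, and spectral tokens expose global structure at the price of ill-conditioned edge queries. Their experiments also find a benefit in combining the three.

Planarity is a natural test of this account. It is their example of a global property that random-walk tokens cannot determine, and it is hard for logarithmic space from the adjacency matrix (Allender and Mahajan, 2004). For spectral tokens, their analysis gives only that a sufficiently large model succeeds. Connectivity can be read from a single eigenvalue, so one may ask whether the eigendecomposition makes planarity shallow as well.

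We show that it does, but only through digits that no floating-point format of ordinary length retains. Our contributions are:

1. **A constant-depth planarity test.** With $p$-bit spectral tokens, depth $O(\log(2+n/p))$ suffices. A single task therefore separates all three tokenizations: planarity is impossible from random walks, logspace-hard from adjacency rows, and solvable in constant depth from the spectrum.
2. **Graphs whose spectral tokens are local.** We construct graphs whose planarity depends on the global cycle structure of a permutation, but whose tokens, to nearly linear precision, are table lookups indexed by single values of the permutation or its inverse.
3. **A nearly matching lower bound.** With $n^{1-\varepsilon}$ bits, the three tokenizations together permit constant depth if and only if all of logarithmic space has constant-depth threshold circuits.

## 2 Related Work

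**Graph Tokenization and Spectral Encodings.** Laplacian eigenvectors are a standard input to graph transformers (Dwivedi and Bresson, 2021; Kreuzer et al., 2021). Much of their theory asks which graphs an encoding distinguishes, as for resistance distances (Zhang et al., 2023) and truncated encodings (Flora et al., 2026). The closest work is Bechler-Speicher et al. (2026), whose model we use. For nonlinear transformers, their depth bounds concern adjacency tokens, and their spectral bounds concern truncation and parameter norms. We prove a depth bound for the full, lossless spectral tokenization.

**Depth and Precision of Transformers.** Constant-depth transformers can be simulated by constant-depth threshold circuits (Merrill and Sabharwal, 2023; Chiang, 2025). Svete et al. (2026) show that internal precision beyond logarithmic adds no power to padded transformers. Our parameter is the accuracy of the *preprocessing*, and it continues to matter up to nearly linear size. Our hard problem, distinguishing one cycle from several, is classical (Cook and McKenzie, 1987; Etessami, 1997). Sanford et al. (2024) used it for transformers with edge tokens.

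**Planarity and Harmonic Embeddings.** Planarity is complete for logarithmic space (Allender and Mahajan, 2004; Reingold, 2008). Our upper bound uses the spring embedding of Tutte (1963). Pinning three nodes of this embedding is central to Kiefer et al. (2019), and García et al. (2026) develop the method through hitting probabilities. Datta et al. (2026) maintain the inverse of Tutte's linear system to decide planar isomorphism dynamically. We combine this circle of ideas with Newton iteration for matrix inversion (Pan and Reif, 1985). Our lower bound uses the exponential decay of eigenfunctions in a spectral gap, familiar from Combes and Thomas (1973). The additional difficulty is to control every individual eigenvector of an unweighted Laplacian.

## 3 Graph Tokenizations at Finite Precision

### 3.1 Preliminaries

Graphs are simple and undirected, with $n$ nodes, adjacency matrix $\mathbf A$, degree matrix $\mathbf D$, Laplacian $\mathbf L=\mathbf D-\mathbf A$ and transition matrix $\mathbf P=\mathbf D^{-1}\mathbf A$. Norms are Euclidean or spectral.

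A transformer has $L$ layers of softmax attention and position-wise ReLU MLPs, with residual connections. It uses fixed-point arithmetic, with products rounded down. It has *polynomial size* if its depth, width, number of heads and internal precision are polynomial in $n$. Weights may depend on $n$, so circuits are non-uniform throughout. We write $\mathsf L$ for logarithmic space and $\mathsf{TC}^0$ for constant-depth, polynomial-size threshold circuits.

### 3.2 Tokenizations

A *$p$-bit approximation* of a real number is a multiple of $2^{-p}$ within $2^{-p}$ of it. We assume $p$ is at most polynomial in $n$.

**Spectral tokenization.** Choose an orthonormal eigenbasis $\mathbf u_1,\dots,\mathbf u_n$ of $\mathbf L$, with eigenvalues $\lambda_i$. Replace each eigenvalue and each coordinate by a $p$-bit approximation, and sort the pairs by their rounded eigenvalues. Node $v$ receives
$$\big(\hat{\mathbf u}_1(v),\dots,\hat{\mathbf u}_n(v),\hat\lambda_1,\dots,\hat\lambda_n\big).$$

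**Combined tokenization.** Append to this token the adjacency row of $v$ and $p$-bit approximations of the return probabilities $(\mathbf P^k)_{vv}$ for $1\le k\le t$.

A transformer *decides* a property from $p$-bit tokens if it is correct on every such tokenization of every $n$-node graph. Some requirement of this kind is needed, since a cooperative eigensolver could write the answer into its choice of signs.

## 4 Theoretical Results

We give the upper bound first, then the construction, and then the lower bound that follows from it. Complete proofs are in Appendix A.

### 4.1 The Power of Accurate Spectral Tokens

**Theorem 1 (Planarity from the Spectrum).** *There is a constant $c_0$ such that, for $p\ge c_0\log n$, a polynomial-size transformer of depth $O(\log(2+n/p))$ decides planarity from $p$-bit spectral tokens. For the same range of $p$, the edges and connected components are recovered in constant depth.*

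**Proof Intuition.** Inverting the nonzero eigenvalues gives all electrical potentials at once. These reveal which pairs of nodes separate the graph, and hence its 3-connected pieces. They also give the Tutte drawing of each piece for every choice of three pinned nodes. The graph is planar exactly when each piece has a drawing of this kind without crossings. All the tests are signs of rational numbers with $O(n)$ bits. If the tokens are shorter, each Newton step doubles their accuracy.

### 4.2 The Locality of Rounded Tokens

Tutte drawings can have exponentially small features, so this particular algorithm needs high accuracy. To rule out all other algorithms, we construct graphs whose rounded tokens can be produced with essentially no computation.

**Theorem 2 (Global Planarity with Local Tokens).** *There is a constant $c_1$ such that the following holds for all $w\ge2$ and all even $\ell\ge c_1\log w$. There are connected graphs $G_\sigma$, indexed by the permutations $\sigma$ of $[w]$, on a common set of $n\le13000\,w^3\ell$ nodes, with two properties.*

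1. *$G_\sigma$ is planar if and only if $\sigma$ is a single cycle.*
2. *For all $p\le\ell/4$ and $t\le2^{\ell/4}$, the graphs have $p$-bit combined tokenizations in which the token of each node is a fixed function of one value $\sigma(j)$ or one value $\sigma^{-1}(j)$. Which value is read depends only on the node. The rounded eigenvalues and return probabilities do not depend on $\sigma$.*

**Proof Intuition.** Join long paths into cycles according to $\sigma$, and attach all of them to two poles. The result is planar exactly when there is one cycle. We decorate the paths so that paths of different types carry oscillations in disjoint ranges of eigenvalues.

The junctions that depend on $\sigma$ lie between paths of two fixed types. At any eigenvalue, at least one of these types damps oscillations. We slide the junctions to the middle of the damping paths, where the eigenvector takes nearly equal values on all copies and cannot detect the rewiring. This gives approximate eigenvectors of $G_\sigma$ from those of one reference graph. To show that they are close to true eigenvectors, we prove inverse-polynomial gaps between all the relevant eigenvalues.

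### 4.3 The Precision Threshold

**Theorem 3 (Hardness below Linear Precision).** *Fix $\varepsilon\in(0,1)$, a precision $p(n)\le n^{1-\varepsilon}$ and a polynomial walk length $t(n)$. Suppose polynomial-size transformers of nondecreasing depth $L(n)\ge1$ decide planarity from $p(n)$-bit combined tokens. Then every language in $\mathsf L$ has polynomial-size threshold circuits of depth $O(L(n^{O(1)}))$. In particular:*

1. *constant depth is impossible unless $\mathsf L\subseteq\mathsf{TC}^0$;*
2. *depth $o(\log n)$ is impossible unless connectivity has polynomial-size threshold circuits of depth $o(\log n)$.*

**Proof Intuition.** Take $\ell$ to be a large power of $w$ in Theorem 2, so that $\ell/4\ge n^{1-\varepsilon}$. A circuit can then look up the tokens, run the transformer, and learn whether $\sigma$ is a single cycle.

**Remark (The assumptions are necessary).** For $p\ge c_0\log n$, both statements have converses. The edges can be recovered in constant depth, planarity lies in $\mathsf L$, and connectivity is $\mathsf L$-complete. So either collapse would give transformers of the corresponding depth, by Lemma 1 below. Under the second assumption, Theorem 1 is optimal throughout the range $c_0\log n\le p\le n^{1-\varepsilon}$.

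### 4.4 Comparison Between Tokenizations

| Tokens | Planarity | Source |
|---|---|---|
| Random-walk, any length and precision | impossible | Bechler-Speicher et al. (2026) |
| Adjacency | $\mathsf L$-hard | Allender and Mahajan (2004) |
| All three combined, $n^{1-\varepsilon}$ bits | $\mathsf L$-hard | Theorem 3 |
| Spectral, $\Omega(n)$ bits | constant depth | Theorem 1 |

The first row can be checked on eight nodes. The graphs $K_{3,3}\sqcup K_2$ and $K_{1,3}\sqcup K_{1,3}$ are bipartite, and only the second is planar. At every positive even time, each has six nodes with return probability $1/3$ and two with return probability $1$.

Measured in bits, the contrast between local and global tasks is the reverse of what conditioning suggests. Bechler-Speicher et al. identify a sensitivity of edge queries that grows with the maximum degree, but this costs only $O(\log n)$ bits. The global task of planarity costs $n^{1-o(1)}$ bits.

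## 5 Conclusion

Spectral tokens become lossless at logarithmic precision. Unless $\mathsf L\subseteq\mathsf{TC}^0$, they make planarity shallow only at nearly linear precision, and adding the other two tokenizations does not lower the exponent. These are worst-case expressivity results, and we make no claim about training.

Three questions remain. Our graphs are sparse but have two nodes of linear degree, and we do not know the threshold for bounded degree. We treat the combinatorial Laplacian, and the normalized Laplacian would need a separate lower-bound analysis. Finally, the window between $n^{1-\varepsilon}$ and $\Omega(n)$ bits is open.

## References

- E. Allender and M. Mahajan. The complexity of planarity testing. *Information and Computation*, 2004.
- M. Bechler-Speicher, G. Yehudai, G. Harari, C. Sanford, A. Globerson and J. Bruna. Lost in tokenization: Fundamental trade-offs in graph tokenization for transformers. arXiv:2605.22471, 2026.
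- D. Chiang. Transformers in uniform TC⁰. *TMLR*, 2025.
- J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 1973.
- S. Cook and P. McKenzie. Problems complete for deterministic logarithmic space. *Journal of Algorithms*, 1987.
- S. Datta, A. Khan, F. Tschirbs, N. Vortmeier and T. Zeume. Dynamic planar graph isomorphism is in DynFO. arXiv:2604.22365, 2026.
- V. P. Dwivedi and X. Bresson. A generalization of transformer networks to graphs. *AAAI Workshop on Deep Learning on Graphs*, 2021.
- K. Etessami. Counting quantifiers, successor relations, and logarithmic space. *JCSS*, 1997.
- J. Flora, M. Black, W.-K. Wong and A. Nayyeri. Understanding truncated positional encodings for graph neural networks. *ICML*, 2026.
- A. García, P. Montealegre, M. Ríos-Wilson and J. Valenzuela. The Weisfeiler–Leman dimension of planar graphs is two. arXiv:2612.02788, 2026.
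- S. Gortler, C. Gotsman and D. Thurston. Discrete one-forms on meshes and applications to 3D mesh parameterization. *Computer Aided Geometric Design*, 2006.
- W. Hesse, E. Allender and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *JCSS*, 2002.
- S. Kiefer, I. Ponomarenko and P. Schweitzer. The Weisfeiler–Leman dimension of planar graphs is at most 3. *JACM*, 2019.
- D. Kreuzer, D. Beaini, W. Hamilton, V. Létourneau and P. Tossou. Rethinking graph transformers with spectral attention. *NeurIPS*, 2021.
- W. Merrill and A. Sabharwal. The parallelism tradeoff: Limitations of log-precision transformers. *TACL*, 2023.
- B. Mohar. Eigenvalues, diameter, and mean distance in graphs. *Graphs and Combinatorics*, 1991.
- V. Pan and J. Reif. Efficient parallel solution of linear systems. *STOC*, 1985.
- O. Reingold. Undirected connectivity in log-space. *JACM*, 2008.
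- C. Sanford, D. Hsu and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024.
- A. Svete, W. Merrill, R. Cotterell and A. Sabharwal. Revisiting padded transformer expressivity: Which architectural choices matter and which don't. *ICML*, 2026.
- W. T. Tutte. How to draw a graph. *Proceedings of the London Mathematical Society*, 1963.
- B. Zhang, S. Luo, L. Wang and D. He. Rethinking the expressive power of GNNs via graph biconnectivity. *ICLR*, 2023.

## Appendix A: Proofs from Section 4

### A.1 Proof Methods and Cited Results

Theorem 2 is an unconditional statement about graphs. Theorems 1 and 3 pass through threshold circuits, and the architecture enters only through (F1) and Lemma 1. Besides textbook linear algebra and graph theory, we use the following results.

- **(F1)** A polynomial-size transformer of depth $L$ is simulated by a polynomial-size threshold circuit of depth $O(L)$ (Merrill and Sabharwal, 2023; Chiang, 2025; Svete et al., 2026).
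- **(F2)** Comparison, iterated addition, multiplication and division of binary integers are in $\mathsf{TC}^0$ (Hesse et al., 2002).
- **(F3)** Every nonzero Laplacian eigenvalue is at least $n^{-2}$ (Mohar, 1991).
- **(F4)** Let a 3-connected planar graph have a triangular face $abc$. Place $a,b,c$ at affinely independent points of the plane, and every other node at a convex combination of its neighbors with all coefficients positive. Then the straight-line drawing is an embedding (Tutte, 1963; Gortler et al., 2006).
- **(F5)** Given the successor relation of a directed path and two of its nodes $u,v$, deciding whether $u$ precedes $v$ is $\mathsf L$-complete under first-order, hence constant-depth, reductions (Etessami, 1997).

**Lemma 1.** *Suppose the $n$ input tokens are distinct, and a polynomial-size threshold circuit of depth $d\ge1$ computes the desired answer from their binary expansions, in whatever order they are listed. Then a polynomial-size transformer of depth $O(d)$ computes it.*

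*Proof.* Let the arithmetic have $q$ fractional bits, for a large enough polynomial $q$. Shift and scale each token entry exactly to a number $x\in[0,1)$. Multiplying by $2^{j-q}$ and then by $2^q$ gives $\lfloor2^jx\rfloor$, so the $j$th digit is $\lfloor2^jx\rfloor-2\lfloor2^{j-1}x\rfloor$. For integer $z$, the threshold $\mathbf 1[z\ge1]$ equals $\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$. The MLPs can therefore run any threshold circuit on the bits held at one position, writing each gate to a fresh coordinate.

It remains to collect all tokens at one position. View them as distinct $b$-bit integers. The product of their differences has at most $n^2b$ prime factors, so they are distinct modulo one of the first $n^2b+1$ primes. Reserve a block of coordinates for each of these primes and each residue. Every node writes its token and a marker bit in the blocks of its residues. One uniform attention layer, thresholded at $1/(2n)$, computes the coordinatewise OR over nodes. The first prime with $n$ marked blocks lists all the tokens, and this list can be extracted in $\mathsf{TC}^0$. ∎

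### A.2 Proof of Theorem 1

The rows of the eigenvector matrix are orthonormal, so the rounded tokens are distinct. By Lemma 1 it suffices to construct a circuit. All arithmetic uses (F2).

**Step 1: Edges and components.** The entries of $\sum_i\hat\lambda_i\hat{\mathbf u}_i\hat{\mathbf u}_i^\top$ are within $O(n^22^{-p})$ of those of $\mathbf L$, so rounding recovers $\mathbf L$. By (F3) we can identify the zero eigenvalues and approximate the projection onto $\ker\mathbf L$. Its $(u,v)$ entry is $1/|C|$ if $u,v$ lie in the same component $C$, and is zero otherwise. This gives the components. If there are more than $3n$ edges, we output "nonplanar".

**Step 2: The inverse.** Let $\mathbf J_C$ be the all-ones block on component $C$, and put $\mathbf M=\mathbf L+\sum_C\mathbf J_C$. This integer matrix is positive definite, with inverse
$$\mathbf Z=\sum_{\lambda_i>0}\lambda_i^{-1}\mathbf u_i\mathbf u_i^\top+\sum_C|C|^{-2}\mathbf J_C .$$
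By (F3), the tokens give in constant depth a dyadic matrix $\mathbf Z_0$ within $n^{O(1)}2^{-p}$ of $\mathbf Z$. For large $c_0$ it follows that $\|\mathbf I-\mathbf M\mathbf Z_0\|\le2^{-p/2}$.

Set $\mathbf Z_{j+1}=\mathbf Z_j(2\mathbf I-\mathbf M\mathbf Z_j)$. Then $\mathbf I-\mathbf M\mathbf Z_{j+1}=(\mathbf I-\mathbf M\mathbf Z_j)^2$. For any constant $c$, we obtain $\mathbf Z$ to within $2^{-cn}$ after $O(\log(2+n/p))$ steps. Each step has constant depth, and the bit lengths remain polynomial.

Hadamard's inequality and the AM–GM inequality give $\det\mathbf M\le\prod_v(d_v+1)\le7^n$, where $d_v$ is the degree. The entries of $\mathbf Z$ are integer multiples of $1/\det\mathbf M$. A fixed integer polynomial of degree at most two in these entries is therefore either zero or at least $49^{-n}$ in absolute value. We can thus compute its sign exactly. The rest of the circuit has constant depth and uses only such signs.

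**Step 3: Separators.** For distinct nodes $a,b,c$ in one component, define on that component
$$\Phi_{abc}(v)=(\mathbf Z_{va}-\mathbf Z_{vc},\ \mathbf Z_{vb}-\mathbf Z_{vc})\in\mathbb R^2 .$$
We have $\mathbf L\mathbf Z(e_a-e_c)=e_a-e_c$, and likewise for $b$, so $\Phi_{abc}$ is harmonic outside $\{a,b,c\}$. The vectors $\Phi_{abc}(a)-\Phi_{abc}(c)$ and $\Phi_{abc}(b)-\Phi_{abc}(c)$ are the rows of the Gram matrix of $e_a-e_c$ and $e_b-e_c$ under $\mathbf Z$. Hence the images of $a,b,c$ are affinely independent.

By harmonicity, the barycentric coordinates of $\Phi_{abc}(v)$ are the probabilities that a walk from $v$ first meets $\{a,b,c\}$ at $a$, $b$ and $c$. So $v$ is connected to $a$ in $G-\{b,c\}$ exactly when $\Phi_{abc}(v)$ is off the line through $\Phi_{abc}(b)$ and $\Phi_{abc}(c)$. In the same way, $v$ is connected to $a$ in $G-b$ exactly when $\mathbf Z(e_a-e_b)$ takes different values at $v$ and $b$. We can therefore test connectivity after deleting any set of at most two nodes.

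**Step 4: The 3-connected pieces.** Call two nodes *inseparable* if they remain connected after deleting any set of at most two other nodes. For each triple of distinct, pairwise inseparable nodes, let $X$ be the set of nodes inseparable from all three. If $|X|\ge4$, call $X$ a *piece*. Its *torso* $G_X$ joins $x,y\in X$ whenever $G$ has an $x$–$y$ path with no inner node in $X$. We verify four standard properties.

(a) *If $|S|\le2$, then $X\setminus S$ lies in one component of $G-S$.* Some node of the defining triple lies outside $S$, and all of $X\setminus S$ is connected to it.

(b) *Each component of $G-X$ has at most two neighbors in $X$.* Otherwise it contains a node $z$ with three paths to distinct nodes of $X$, disjoint except at $z$. Deleting two nodes other than $z$ leaves one path intact. By (a), $z$ is inseparable from each node of the triple, which contradicts $z\notin X$.

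(c) *$G_X$ is 3-connected, and $G$ contains a subdivision of it.* A path between nodes of $X$ becomes a path of $G_X$ when its nodes outside $X$ are skipped. So (a) gives 3-connectivity. By (b), paths representing different torso edges have no inner nodes in common.

(d) *$G$ is planar if and only if every torso is planar.* One direction follows from (c). For the other, suppose $G$ contains a subdivision of $K_5$ or $K_{3,3}$. Any two branch nodes are joined by three internally disjoint paths, so they are inseparable. All branch nodes therefore lie in the piece $X$ defined by any three of them. Skipping the nodes outside $X$ gives a subdivision of the same graph in $G_X$.

Step 3 computes all pieces in parallel, and it also computes their torsos. By (b), nonadjacent nodes $x,y\in X$ are joined in $G_X$ exactly when some $z\notin X$ is connected to $x$ in $G-y$, to $y$ in $G-x$, and to no node of $X\setminus\{x,y\}$ in $G-\{x,y\}$.

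**Step 5: Drawings.** Output "planar" if every piece $X$ contains distinct $a,b,c$ such that $\Phi_{abc}$ is a straight-line embedding of $G_X$. This requires that no two nodes coincide, no node lies inside an edge, and no two edges cross. Each condition is a Boolean combination of signs from Step 2.

If the test accepts, then $G$ is planar by (d). Conversely, suppose $G$ is planar and fix a piece $X$. Take three consecutive nodes $a,b,c$ on a face of $G_X$. Facial cycles of 3-connected plane graphs have no chords. Hence, after adding $ac$ if it is absent, we have a 3-connected planar graph with the face $abc$.

For $v\in X\setminus\{a,b,c\}$, run a walk on $G$ from $v$ until it meets $X\setminus\{v\}$. Its possible endpoints are exactly the neighbors of $v$ in $G_X$. The map $\Phi_{abc}$ is harmonic at every node visited before the walk stops. So $\Phi_{abc}(v)$ is a convex combination of the images of these neighbors, with all coefficients positive. By (F4), the test accepts. ∎

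### A.3 Proof of Theorem 2

Put $\kappa=1000(w+2)$ and $R=13000\,w^3\ell$. Choose $c_1$ so that $\ell\ge c_1\log w$ implies
$$2^\ell\ge R^{200}. \tag{1}$$

**The graphs.** A *segment* is a path of $\ell$ *spine nodes*, at positions $1,\dots,\ell$. Each segment has a *type* $\tau\in[w+2]$, and we write $\mathrm{in}=w+1$ and $\mathrm{out}=w+2$. For each $j\in[w]$, take segments $I_j,C_j,O_j$ of types $\mathrm{in},j,\mathrm{out}$. Join the last node of each segment to the first node of the next in the order
$$I_j\to C_j\to O_j\to I_{\sigma(j)} .$$
The spine nodes now form one cycle for each cycle of $\sigma$. Positions $0$ and $\ell+1$ of a segment denote its two outside neighbors on the spine.

Add two *poles*. Give each spine node of type $\tau$ one pendant *leaf* and $s_\tau=\kappa\tau$ *spokes*. A spoke is a new node adjacent to the spine node and to one pole, and each spine node has half of its spokes at each pole. A spine node, its leaf and its spokes form a *cell*. Finally, attach $r$ pendant nodes to each pole, where $1\le r\le9w\ell+1$ is given by Lemma 4 and does not depend on $\sigma$.

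This defines the connected graph $G_\sigma$, with Laplacian $\mathbf L_\sigma$. Since $s_\tau\le4000w^2$, it has at most $4+24w\ell+12000w^3\ell\le R$ nodes.

**Planarity.** If the spine is one cycle, draw one pole inside it and the other outside. The spokes and pendant nodes can then be added without crossings. Otherwise, contract one spine cycle to a triangle. Its three nodes are joined to both poles through spokes, and the poles are joined to each other through a different cycle. This is a $K_5$ minor, which proves part 1.

**The eigenvalue equation.** Let $\mathcal B$ be the space of functions on the nodes that are equal on the two poles, constant on the $2r$ pendant nodes of the poles, and constant on the spokes of each cell. Every $\mathbf L_\sigma$ preserves $\mathcal B$, and hence $\mathcal B^\perp$. Functions in $\mathcal B^\perp$ vanish on the spine, so the action of $\mathbf L_\sigma$ on $\mathcal B^\perp$ does not depend on $\sigma$. We fix one orthonormal eigenbasis of $\mathcal B^\perp$ for all $\sigma$.

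Let $f\in\mathcal B$ have value $z$ on the poles. Let $v$ be a spine node of type $\tau$, with spine neighbors $v^\pm$. On the cell of $v$, the eigenvalue equation reads
$$\begin{aligned}(1-\lambda)f(\text{leaf})&=f(v),\\ (2-\lambda)f(\text{spoke})&=f(v)+z,\\ (3+s_\tau-\lambda)f(v)&=f(v^-)+f(v^+)+f(\text{leaf})+s_\tau f(\text{spoke}).\end{aligned}\tag{2}$$
For $\lambda\notin\{1,2\}$, put $y=1-\lambda$ and $g=y/(1+y)$. Eliminating the leaf and the spokes gives
$$f(v^-)+f(v^+)=F_\tau(\lambda)f(v)-\frac{s_\tau z}{2-\lambda},\qquad F_\tau(\lambda)=2+y-\frac1y+s_\tau g. \tag{3}$$

Let $\mathbf K$ be the restriction of $\mathbf L_{\mathrm{id}}$ to $\mathcal B$. We use two facts, proved in Section A.4:

- At most one type has $|F_\tau(\lambda)|\le6$ (Lemma 2).
- The eigenvalues of $\mathbf K$ are simple, differ from $1$, and are more than $\delta=R^{-24}$ apart (Lemma 4).

**Sliding the junctions.** Put $h=\ell/2$. We define two bijections of the node set.

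- $\pi_{\mathrm{in}}$ moves the first $h$ cells of each $I_j$ to the corresponding cells of $I_{\sigma^{-1}(j)}$.
- $\pi_{\mathrm{out}}$ moves the last $h$ cells of each $O_j$ to the corresponding cells of $O_{\sigma(j)}$.

Both fix all other nodes and keep each spoke at its pole. For $\tau\in\{\mathrm{in},\mathrm{out}\}$, the map $\pi_\tau$ is an isomorphism from $G_\sigma$ onto a graph $G'_\tau$. This graph differs from $G_{\mathrm{id}}$ only in how positions $h$ and $h+1$ of the type-$\tau$ segments are matched.

**Spectral tokens.** Let $f$ be a unit eigenvector of $\mathbf K$, with eigenvalue $\lambda$. If $\lambda\ne2$, choose $\tau\in\{\mathrm{in},\mathrm{out}\}$ with $|F_\tau(\lambda)|>6$. This choice does not depend on $\sigma$.

Take two segments of type $\tau$, and let $x_k$ be the difference between the values of $f$ at their $k$th positions. The pole term in (3) cancels, so $x_{k-1}+x_{k+1}=F_\tau(\lambda)x_k$ for $1\le k\le\ell$. Hence $|x_k|\le\frac13\max(|x_{k-1}|,|x_{k+1}|)$. Since all $|x_k|\le2$, iterating gives
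$$|x_h|,\ |x_{h+1}|\le2\cdot3^{-h}. \tag{4}$$
If $\lambda=2$, then (2) shows that $f$ is constant on the spine, so (4) holds with $\tau=\mathrm{in}$.

Define the unit vector $f^\sigma=f\circ\pi_\tau\in\mathcal B$. Applying the Laplacians of $G'_\tau$ and $G_{\mathrm{id}}$ to $f$ gives results that differ in at most $2w$ coordinates. Each difference is bounded by (4). Therefore
$$\|(\mathbf L_\sigma-\lambda)f^\sigma\|\le2\sqrt{2w}\,3^{-h}\le\xi:=R\,2^{-\ell/2},$$
and $\xi<\delta/4$ by (1).

Thus the restriction of $\mathbf L_\sigma$ to $\mathcal B$ has an eigenvalue within $\xi$ of each eigenvalue of $\mathbf K$. These $\dim\mathcal B$ intervals are disjoint, so each contains exactly one eigenvalue, counted with multiplicity. All eigenvalues other than the one near $\lambda$ are at least $\delta/2$ from $\lambda$. The component of $f^\sigma$ along their eigenvectors therefore has norm at most $2\xi/\delta$. So the remaining unit eigenvector $\mathbf u$, with a suitable sign, satisfies
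$$\|f^\sigma-\mathbf u\|\le4\xi/\delta=4R^{25}2^{-\ell/2}\le2^{-\ell/4-1}\le2^{-p-1}.$$
The eigenvalue error $\xi$ is also at most $2^{-p-1}$.

The vectors $\mathbf u$ and the fixed basis of $\mathcal B^\perp$ form an exact orthonormal eigenbasis of $\mathbf L_\sigma$. Round the pairs $(\lambda,f^\sigma)$ and the fixed eigenpairs to the nearest multiples of $2^{-p}$. The result is a valid $p$-bit spectral tokenization, whose eigenvalues and ordering do not depend on $\sigma$.

The token of a node $v$ depends on $\sigma$ only through $\pi_{\mathrm{in}}(v)$ and $\pi_{\mathrm{out}}(v)$. It is thus determined by $\sigma^{-1}(j)$ in the cells of $I_j$ and by $\sigma(j)$ in the cells of $O_j$, and is constant elsewhere. The same holds for the adjacency row of $v$.

**Random-walk tokens.** Fix a node $v$, and choose $\tau\in\{\mathrm{in},\mathrm{out}\}$ such that $v$ is in no cell of type $\tau$. Then $\pi_\tau$ fixes $v$, so $v$ has the same return probabilities in $G_\sigma$ and $G'_\tau$. Let $\mathbf P$ and $\mathbf P'$ be the transition matrices of $G_{\mathrm{id}}$ and $G'_\tau$.

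Start two walks on $G_{\mathrm{id}}$ at the same position, $h$ or $h+1$, of two segments of type $\tau$. Let them make corresponding moves until they reach a pole, where they merge, or leave their segments along the spine. Neither visits $v$ before that time. From a spine node of type $\tau$, the probability of crossing a spine edge before reaching a pole is $2/(2+s_\tau/2)\le1/3$. Leaving the segment takes at least $h$ such crossings.

For every $i$, the values of $\mathbf P^ie_v$ at the two starting nodes therefore differ by at most $3^{-h}$. Consequently every entry of $(\mathbf P'-\mathbf P)\mathbf P^ie_v$ is at most $3^{-h}$ in absolute value. Since $\mathbf P'$ is stochastic and
$$\mathbf P'^{\,k}-\mathbf P^k=\sum_{i=0}^{k-1}\mathbf P'^{\,k-1-i}(\mathbf P'-\mathbf P)\mathbf P^i,$$
the $k$-step return probabilities differ by at most $k\,3^{-h}\le2^{\ell/4}3^{-\ell/2}\le2^{-p-1}$. Rounding the return probabilities of $G_{\mathrm{id}}$ thus gives valid tokens for every $G_\sigma$. This proves part 2. ∎

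### A.4 The Eigenvalue Gaps

We keep the notation of Section A.3 and prove the two facts used there.

**Lemma 2.** *Let $\lambda\ge0$ with $\lambda\notin\{1,2\}$.*

1. *At most one type $\tau$ has $|F_\tau(\lambda)|\le6$.*
2. *Suppose some type has $|F_\tau(\lambda)|\le2$. Then $\lambda\ge\frac12$, $|2-\lambda|\ge\frac12$ and $|1-\lambda|\ge1/R$. Moreover, $|F_i(\lambda)|\le R-1$ and $|F_i(\lambda)-F_j(\lambda)|\ge2/R$ for all types $i\ne j$.*

*Proof.* If two types satisfy the bound in part 1, subtracting gives $\kappa|g|\le12$. Then $|y|=|g/(1-g)|\le24/\kappa$, so $1/|y|>41(w+2)$. But the formula for $F_\tau$ gives $1/|y|\le6+2+1+12(w+2)$, a contradiction.

For part 2, suppose $\lambda<\frac12$ or $|2-\lambda|<\frac12$. Then $|y-1/y|\le2$ and $|g|\ge\frac13$, so $|F_\tau|\ge\kappa/3-4>2$. If instead $|y|<1/R$, then $s_\tau|g|\le2$, so $|F_\tau|\ge R-5>2$. This proves the three bounds on $\lambda$.

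Since $g=1-1/(2-\lambda)$ and $1/g=1+1/y$, these bounds give $1/(2R)\le|g|\le3$. The remaining claims follow from $F_i-F_j=\kappa(i-j)g$. ∎

Let $\mathbf K^\circ$ be the compression of $\mathbf K$ to the functions in $\mathcal B$ that vanish on the poles and on the poles' pendant nodes. It is positive semidefinite, has dimension $9w\ell$, and does not depend on $r$. Its eigenvalue equations are (2) with $z=0$.

**Lemma 3.** *The eigenvalues of $\mathbf K^\circ$ are simple and more than $\eta=R^{-11}$ apart. Each is at least $\frac12$ and at distance at least $1/R$ from $1$.*

*Proof.* Let $\lambda$ be an eigenvalue. If $\lambda\in\{1,2\}$, one of the first two equations in (2) forces the eigenvector to vanish on the spine, and the other two then force it to vanish everywhere. So $\lambda\notin\{1,2\}$, and by (2) the eigenvector is nonzero on the spine. At a spine node where its absolute value is largest, (3) gives $|F_\tau(\lambda)|\le2$. Fix this type $\tau$. Lemma 2 gives the last sentence of the present lemma, and shows that all other types have $|F_i(\lambda)|>6$.

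Suppose a second eigenvalue, counted with multiplicity, lies within $\eta$ of $\lambda$. Then there is a two-dimensional space $\mathcal W$ on which $\|(\mathbf K^\circ-\lambda)f\|\le\eta\|f\|$. We derive a contradiction by finding a node at which no nonzero element of $\mathcal W$ vanishes.

*An approximate recurrence.* Take a nonzero $f\in\mathcal W$, and let $m$ be its largest absolute value on the spine. Each equation in (2) holds up to $\eta\|f\|$. By Lemma 2, every coordinate of $f$ is then at most $R(m+\eta\|f\|)$ in absolute value. Hence $\|f\|\le R^{3/2}(m+\eta\|f\|)$, which gives $\|f\|\le R^2m$.

We may therefore normalize $f$ so that $m=1$. Eliminating leaves and spokes gives, at each spine node $v$ of type $i$,
$$|f(v^-)+f(v^+)-F_i(\lambda)f(v)|\le(1+R+2s_i)\,\eta R^2\le\zeta:=R^{-7}. \tag{5}$$
Call a segment a *peak* of $f$ if $|f|$ attains the value $1$ on it. By (5), every peak has type $\tau$.

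*Boundary conditions.* For $i\ne\tau$, let $\rho_i$ be the solution of $\rho+1/\rho=F_i(\lambda)$ with $|\rho|<1$. Then $1/R\le|\rho_i|\le1/5$. The identity $F_i-F_j=(\rho_i-\rho_j)\big(1-1/(\rho_i\rho_j)\big)$ and Lemma 2 give
$$|\rho_i-\rho_j|\ge R^{-3}\qquad\text{for distinct }i,j\ne\tau. \tag{6}$$

Let $v_0$ be an end of a peak. Continue along the spine through the adjacent segment $v_1,\dots,v_\ell$ to $v_{\ell+1}$. Adjacent segments have different types, so this one has a type $i\ne\tau$. Put $\Delta_k=f(v_{k+1})-\rho_if(v_k)$. Inequality (5) says that $|\Delta_k-\Delta_{k-1}/\rho_i|\le\zeta$ for $1\le k\le\ell$. Hence $|\Delta_{k-1}|\le(|\Delta_k|+\zeta)/5$. Using $|\Delta_\ell|\le2$ and (1), we obtain
$$|f(v_1)-\rho_if(v_0)|\le2\cdot5^{-\ell}+\zeta/4\le\zeta. \tag{7}$$

*The ends of a peak.* Write $f_0,\dots,f_{\ell+1}$ for the values along a peak, read in either direction. Let $U_k$ be the Chebyshev polynomial of the second kind evaluated at $F_\tau(\lambda)/2\in[-1,1]$, with $U_{-1}=0$. Then $|U_k|\le k+1$. Solving the recurrence (5) gives
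$$|f_k-U_{k-1}f_1+U_{k-2}f_0|\le\ell^2\zeta\qquad(1\le k\le\ell).$$
Some $|f_k|$ equals $1$, and $|f_0|\le|f_1|+\zeta$ by (7). So $1\le2\ell|f_1|+2\ell^2\zeta$. Applying this in both directions gives
$$|f_1|,\ |f_\ell|\ge\frac1{4\ell}\ge\frac1R. \tag{8}$$

*There is only one peak.* Suppose normalized $f,f'\in\mathcal W$, possibly equal, have two different segments as peaks. Only the types in and out occur more than once, so $\tau$ is one of them. Read each peak toward its adjacent $C$-segment. At position $0$, both peaks then meet a segment of the same type. At position $\ell+1$ they meet $C_i$ and $C_j$, with $i\ne j$.

Reading $f$ along its peak and $f'$ along its peak, form the Wronskian
$$W_k=f_kf'_{k+1}-f_{k+1}f'_k .$$
By (7), $|W_0|\le2\zeta$. By (5), $|W_k-W_{k-1}|\le2\zeta$ for $1\le k\le\ell$. By (7) again, $W_\ell$ is within $2\zeta$ of $(\rho_j-\rho_i)f_\ell f'_\ell$. Together with (6) and (8), this gives
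$$R^{-5}\le(2\ell+4)\zeta\le R^{-6},$$
which is false.

All nonzero elements of $\mathcal W$ therefore have the same peak. By (8), none of them vanishes at its first node. This is impossible in a two-dimensional space. ∎

Restoring the poles could bring two eigenvalues close together again. We choose $r$ to prevent this.

**Lemma 4.** *For some $r\in\{1,\dots,9w\ell+1\}$, the eigenvalues of $\mathbf K$ are simple, differ from $1$, and are more than $\delta=R^{-24}$ apart.*

*Proof.* Let $\varphi_1,\dots,\varphi_{9w\ell}$ be an orthonormal eigenbasis of $\mathbf K^\circ$, with eigenvalues $\mu_i$. Let $\varphi_0$ be the normalized indicator of the poles' pendant nodes, and put $\mu_0=1$. Let $\psi$ be the normalized indicator of the poles, and let $d$ be the number of spokes at one pole. In the basis $(\varphi_0,\varphi_1,\dots,\psi)$,
$$\mathbf K=\begin{pmatrix}\operatorname{diag}(\mu_i)&\gamma\\ \gamma^\top&d+r\end{pmatrix},\qquad\gamma_0=-\sqrt r,\qquad\sum_{i\ge0}\gamma_i^2=d+r\le R .$$
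For $i\ge1$, neither $\mu_i$ nor $\gamma_i$ depends on $r$.

Fix $i\ge1$, and delete row and column $i$. By the Schur complement formula, the eigenvalues of the resulting matrix in $[\mu_i-\delta,\mu_i+\delta]$ are the zeros there of
$$S_i(\lambda)=d+r-\lambda-\frac r{1-\lambda}-\sum_{k\ge1,\ k\ne i}\frac{\gamma_k^2}{\mu_k-\lambda}.$$
The value $S_i(\mu_i)$ is affine in $r$. Its slope $\mu_i/(\mu_i-1)$ has absolute value at least $1$, because $\mu_i\ge\frac12$. So at most one integer $r$ has $|S_i(\mu_i)|<\frac12$. There are $9w\ell$ indices $i$, so some allowed $r$ has $|S_i(\mu_i)|\ge\frac12$ for all of them. Fix this $r$.

By Lemma 3, $|S_i'|\le1+4R/\eta^2\le5R^{23}$ on $[\mu_i-\delta,\mu_i+\delta]$. Since $5R^{23}\delta<\frac12$, the function $S_i$ has no zero there. By Cauchy interlacing, $\mathbf K$ has at most one eigenvalue in this interval, counted with multiplicity.

Next, $\mathbf K$ has no eigenvalue within $\delta$ of $\mu_0=1$. An eigenvalue $\lambda\ne1$ in that range would satisfy
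$$\frac r{1-\lambda}=d+r-\lambda-\sum_{k\ge1}\frac{\gamma_k^2}{\mu_k-\lambda}.$$
In absolute value, the left side is at least $R^{24}$ and the right side is at most $3R^2$. For $\lambda=1$, row $0$ forces the $\psi$-coordinate of an eigenvector to vanish. The rows $k\ge1$ then force the $\varphi_k$-coordinates to vanish, and the last row does the same for $\varphi_0$.

Finally, by interlacing, some $\mu_i$ with $i\ge0$ lies weakly between any two consecutive eigenvalues of $\mathbf K$. If these two were within $\delta$ of each other, both would be within $\delta$ of $\mu_i$, which we have excluded. ∎

### A.5 Proof of Theorem 3

Put $k=\lceil3/\varepsilon\rceil$. Given a large $w$, apply Theorem 2 with $\ell=2w^k$. The graphs have $n\le26000\,w^{k+3}$ nodes, and $(k+3)(1-\varepsilon)<k$. So for all large $w$ we have $p(n)\le\ell/4$ and $t(n)\le2^{\ell/4}$.

By part 2 of Theorem 2, each bit of a valid tokenization of $G_\sigma$ is an OR of entries in one row or one column of the permutation matrix of $\sigma$. Feed these bits to the transformer and apply (F1). By part 1, we obtain a threshold circuit of size $w^{O(1)}$ and depth $O(L(w^{O(1)}))$ that decides whether $\sigma$ is a single cycle.

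It remains to reduce the problem in (F5) to this one in constant depth. We may assume $u\ne v$. Close the path into a cycle through a new point $o$, and let $\theta$ be the successor permutation of this cycle. Let $\sigma$ agree with $\theta$ except that
$$\sigma(o)=\theta(u),\qquad\sigma(u)=\theta(v),\qquad\sigma(v)=\theta(o).$$
If $u$ precedes $v$, the orbit of $o$ runs from $\theta(u)$ to $v$, then from $\theta(o)$ to $u$, and then from $\theta(v)$ back to $o$. It contains every point. If $v$ precedes $u$, the orbit runs from $\theta(u)$ back to $o$ and misses $u$. So $\sigma$ is a single cycle exactly when $u$ precedes $v$.

This proves the main assertion. Statement 1 is the case of constant $L(n)$. Statement 2 follows because connectivity is in $\mathsf L$ (Reingold, 2008), and $L(n)=o(\log n)$ implies $L(n^{O(1)})=o(\log n)$. ∎
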